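# A Short Convergence Proof for Diagonal Methods in Bilevel Optimization: Unified Analysis via a Shifted Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorems of Boţ, Chenchene, Csetnek and Hulett for the bilevel proximal-gradient method and its accelerated variant. After a suitable constant is added to each regularized objective, these objectives are nonnegative, dominate the inner and outer residuals, and are almost nonincreasing. The classical single-level argument then applies. One energy inequality, evaluated at a solution and at the current iterate, gives the little-$o$ rates and the weak convergence statements for both methods.

**Key words.** bilevel optimization, diagonal methods, FISTA, convergence rates, weak convergence

## 1 Introduction

A convex problem with many minimizers calls for a rule to choose among them. In simple bilevel optimization, the rule is to minimize a second convex function:

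$$
\min\ H(x):=h(x)+\hat h(x)\quad\text{subject to}\quad x\in C:=\operatorname{argmin}F,\qquad F:=f+\hat f. \tag{1}
$$

All functions are defined on a real Hilbert space $\mathcal H$. The functions $\hat f,\hat h$ are proper, convex and lower semicontinuous. The functions $f,h$ are convex and differentiable, and their gradients have Lipschitz constants $L_f,L_h$. As in [5], $H$ is bounded below, and (1) has a nonempty solution set $S$ and a finite optimal value $\min_C H$.

A *diagonal method* performs, at iteration $k$, one step of a minimization algorithm on

$$\Psi_k:=F+\varepsilon_kH,\qquad \varepsilon_k\downarrow0.$$

Proximal and gradient schemes of this kind go back to Cabot [9] and Solodov [17]. For smooth data they discretize

$$
\dot x(t)+\nabla f(x(t))+\varepsilon(t)\nabla h(x(t))=0. \tag{2}
$$

Attouch and Czarnecki [1] proved weak convergence for (2) under an integrability condition, which Peypouquet [16] carried over to discrete time. Merchav, Sabach and Teboulle [14] added Nesterov momentum, which corresponds, following [19], to

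$$
\ddot x(t)+\frac\alpha t\dot x(t)+\nabla f(x(t))+\varepsilon(t)\nabla h(x(t))=0. \tag{3}
$$

Boţ, Chenchene, Csetnek and Hulett [5] then obtained last-iterate little-$o$ rates and weak convergence for discretizations of both systems. Their theorems are the subject of this paper.

### 1.1 Contribution

We keep the algorithms and the full parameter ranges of [5]. In particular,

$$
\varepsilon_k:=\frac{c}{(k+\beta)^\delta},\qquad c,\beta,\delta>0. \tag{4}
$$

Let $\eta=1$ for the proximal-gradient method (Algorithm 1) and $\eta=2$ for its accelerated variant (Algorithm 2). With the assumptions stated in Section 1.3, we consider three cases.

- **Case (a):** $\delta>\eta$.
- **Case (b):** $\delta\le\eta$, and the Attouch–Czarnecki and qualification conditions hold.
- **Case (c):** $\eta/\rho^\star<\delta<\eta$, and the $\rho$-Hölderian growth and qualification conditions hold.

Theorems 2.2 and 3.2 show that, in every case,

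$$
F(x_k)-\min F=o(k^{-\eta})\qquad\text{and}\qquad |H(x_k)-\min\nolimits_CH|=o(k^{\delta-\eta}), \tag{5}
$$

and that in cases (b) and (c) the iterates converge weakly to a solution of (1). This contains the main results of [5], namely Theorems 2.3 and 3.3 there. Those give $\mathcal O(k^{-\eta})$ in case (a) and treat case (b) for $\delta=\eta$.

The difficulty in the analysis is that $\Psi_k(x_k)-\Psi_k(x^*)$ has no sign for $x^*\in S$. We remove it by measuring $\Psi_k$ against the optimal value of a *more strongly regularized* problem. Every energy in the proof is then nonnegative.

### 1.2 Relation to previous work

The proof in [5], the only one of these theorems that we know, uses a family of signed energies. It needs a descent lemma with three separate regimes (Lemma A.7 there), an iterated improvement of exponents in the Hölderian case (Lemma A.6), and a comparison of two energies from the family. The accelerated method also needs a long expansion of a three-term energy (Lemma 3.1) and an averaging lemma (Lemma A.4). The little-$o$ rates are extracted last, by different arguments for $\delta=\eta$ and $\delta<\eta$.

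None of these steps is needed here. The three cases serve only to verify one summability condition, for which we reuse, with proof, the elementary estimates (10) and (13) of [5].

Several ingredients are known. The one-step inequality for FISTA comes from Beck and Teboulle [4] and Chambolle and Dossal [11]. Passing from summability of the values to a little-$o$ rate through a kinetic energy is the argument of Attouch and Peypouquet [2]. Diagonal descent along a decreasing family of functions was used in [12, 10], where the monotonicity comes from a dual formulation. Enlarging a multiplier to control two residuals at once is a standard device in constrained optimization; see [3, Chapter 3].

More recently, conditions of Attouch–Czarnecki type have been used without Hölderian growth in [6, 7, 8], for different algorithms whose inner problem is a monotone inclusion. Monotonicity of the corresponding gap function appears in [6, Lemma 2.1]. Value functions are used in [18] to study a fixed regularization parameter.

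What we add is the shift (7), together with the observation that its properties (9) and (10) reduce the bilevel theorems to the single-level argument.

### 1.3 Preliminaries and notation

Adding constants to $f$ and $h$ does not affect the algorithms, so in all proofs we assume

$$\min F=0,\qquad \min\nolimits_CH=0.$$

Thus $F\geq 0$ and $S=\{x:F(x)\le0,\ H(x)\le0\}$. Put $D:=\operatorname{dom}F\cap\operatorname{dom}H$ and $L_k:=L_f+\varepsilon_kL_h$. We write $F^*$ for the conjugate of $F$, and $\iota_C,\sigma_C,N_C,P_C$ for the indicator function, support function, normal cone and projection associated with $C$.

**Assumption 1 (Hölderian growth).** There are $\rho\in(1,2]$ and $\tau>0$ with $F(x)\ge\frac\tau\rho\operatorname{dist}(x,C)^\rho$ for all $x$. We set $\rho^\star:=\rho/(\rho-1)$.

**Assumption 2 (Attouch–Czarnecki condition).** For all $x^*\in S$ and $p\in N_C(x^*)$,
$$\sum_{k\ge1}k^{\eta-1}\big[F^*(\varepsilon_kp)-\sigma_C(\varepsilon_kp)\big]<+\infty.$$

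**Assumption 3 (Qualification condition).** For all $x^*\in S$, $\ \partial(H+\iota_C)(x^*)=\partial H(x^*)+N_C(x^*)$.

**The regularization gap.** For $\varepsilon>0$, define

$$m(\varepsilon):=-\inf_{\mathcal H}\,(F+\varepsilon H).$$

Evaluating at a solution and using $F\ge0$ gives $0\le m(\varepsilon)\le\varepsilon|\inf H|$. The function $m$ is nondecreasing, because $F+\varepsilon'H\ge\frac{\varepsilon'}{\varepsilon}(F+\varepsilon H)\ge-m(\varepsilon)$ for $0<\varepsilon'\le\varepsilon$.

**Lemma 1.1.** *In each of the cases (a), (b), (c),*

$$
\sum_{k\ge1}k^{\eta-1}m(R\varepsilon_k)<+\infty\qquad\text{for every }R>0. \tag{6}
$$

*Proof.* In case (a), use $m(\varepsilon)\le\varepsilon|\inf H|$. In the other cases, fix $x^*\in S$. Assumption 3 gives $p\in N_C(x^*)$ with $-p\in\partial H(x^*)$, so

$$m(\varepsilon)\le\sup_x\{\varepsilon\langle p,x-x^*\rangle-F(x)\}=F^*(\varepsilon p)-\sigma_C(\varepsilon p).$$

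In case (b), apply Assumption 2 to $Rp$. In case (c), we have $\langle p,x-x^*\rangle\le\langle p,x-P_Cx\rangle\le\|p\|\operatorname{dist}(x,C)$. Hence

$$m(\varepsilon)\le\sup_{d\ge0}\Big\{\varepsilon\|p\|d-\frac\tau\rho d^\rho\Big\}=\frac{\tau^{1-\rho^\star}}{\rho^\star}(\varepsilon\|p\|)^{\rho^\star},$$

and (6) follows from $\delta\rho^\star>\eta$. ∎

**The shifted objective.** Given $\kappa>0$, set $r:=1+2\delta/\kappa$ and

$$
G_k:=\Psi_k+m\big((r+1)\varepsilon_k\big). \tag{7}
$$

**Lemma 1.2.** *For $k\ge2$, the following inequalities hold on $D$:*

$$
\varepsilon_k|H|\le G_k,\qquad 0\le F\le2G_k, \tag{9}
$$

$$
G_k\le\Big(1+\frac\kappa k\Big)G_{k-1}. \tag{10}
$$

*Proof.* For every $k\ge1$,

$$
\varepsilon_kH\le G_k\qquad\text{and}\qquad -r\varepsilon_kH\le G_k. \tag{8}
$$

The first inequality holds because $F\ge0$ and $m\ge0$. The second is the definition of $m((r+1)\varepsilon_k)$. Since $r\ge1$, they give $\varepsilon_k|H|\le G_k$, and then $F\le G_k-\varepsilon_kH\le2G_k$.

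By the monotonicity of $m$ and by (8) at index $k-1$,

$$G_k-G_{k-1}\le-(\varepsilon_{k-1}-\varepsilon_k)H\le\frac1r\Big(1-\frac{\varepsilon_k}{\varepsilon_{k-1}}\Big)G_{k-1}.$$

This proves (10), because $1-\frac{\varepsilon_k}{\varepsilon_{k-1}}\le\ln\frac{\varepsilon_{k-1}}{\varepsilon_k}\le\frac{\delta}{k-1}\le\frac{2\delta}k\le\frac{r\kappa}{k}$. ∎

### 1.4 The estimate shared by the first- and second-order methods

For each algorithm we will exhibit times $t_k=(k+\gamma)/\lambda$, with $\gamma\ge0$ and $\lambda>\eta$, and points $z_k\in\mathcal H$ with two properties. For all large $k$ and all $w\in D$,

$$
t_{k+1}^\eta\Psi_k(x_{k+1})+\frac{\|z_{k+1}-w\|^2}{2s}\le t_{k+1}^{\eta-1}\Big[(t_{k+1}-1)\Psi_k(x_k)+\Psi_k(w)\Big]+\frac{\|z_k-w\|^2}{2s}, \tag{11}
$$

where $s$ is the step size, and

$$
\|z_k-x_k\|\le\Big(1-\frac1{t_k}\Big)\|z_k-x_{k-1}\|. \tag{12}
$$

Neither property uses the bilevel structure. The values of $\Psi_k$ carry the same total weight on both sides of (11), so we may replace $\Psi_k$ by $G_k$ there. This leads to the nonnegative energy

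$$
E_k(w):=q_k+\frac{\|z_k-w\|^2}{2s},\qquad q_k:=t_k^\eta\,G_{k-1}(x_k). \tag{13}
$$

Lemma A.4 obtains all the convergence statements by taking first $w=x^*$ and then $w=x_k$.

## 2 Bilevel Proximal-Gradient method

The first method takes one forward-backward step on $\Psi_k$; see [13, 5].

> **Algorithm 1.** Choose $x_1\in\mathcal H$ and $0<s<2/L_f$. For $k\ge1$, set
> $$x_{k+1}:=\operatorname{prox}_{s(\hat f+\varepsilon_k\hat h)}\big(x_k-s(\nabla f(x_k)+\varepsilon_k\nabla h(x_k))\big).$$

**Lemma 2.1.** *Algorithm 1 satisfies (11) and (12) with $\eta=1$, $t_k:=k/2$ and $z_k:=x_k$.*

*Proof.* Inequality (12) is trivial for $k\ge2$. Put $\Delta_k:=\|x_{k+1}-x_k\|^2/(2s)$. Lemma A.1 with $y=x_k$, applied at $u=w$ and at $u=x_k$, gives

$$
\begin{aligned}
\Psi_k(x_{k+1})+\frac{\|x_{k+1}-w\|^2}{2s}+(1-sL_k)\Delta_k&\le\Psi_k(w)+\frac{\|x_k-w\|^2}{2s},\\
\Psi_k(x_{k+1})+(2-sL_k)\Delta_k&\le\Psi_k(x_k).
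\end{aligned}
$$

Add $t_{k+1}-1$ times the second inequality to the first. The coefficient of $\Delta_k$ becomes $t_{k+1}(2-sL_k)-1$, which is positive for large $k$ because $sL_k\to sL_f<2$. Dropping this term gives (11). ∎

**Theorem 2.2.** *Let $(x_k)$ be generated by Algorithm 1, and let $\eta=1$. In each of the cases (a), (b), (c),*

$$F(x_k)-\min F=o(k^{-1})\qquad\text{and}\qquad|H(x_k)-\min\nolimits_CH|=o(k^{\delta-1}).$$

*In cases (b) and (c), $(x_k)$ converges weakly to a solution of (1).*

*Proof.* By Lemmas 1.1 and 2.1, Lemma A.4 applies with $\lambda=2>\eta$. ∎

## 3 Bilevel Fast Proximal-Gradient method

The second method takes the same step from an extrapolated point.

> **Algorithm 2.** Choose $x_0,x_1\in\mathcal H$, $\alpha>3$, $\gamma\ge0$ and $0<s<1/L_f$. For $k\ge1$, set
> $$y_k:=x_k+\Big(1-\frac{\alpha}{k+\gamma+1}\Big)(x_k-x_{k-1}),$$
> $$x_{k+1}:=\operatorname{prox}_{s(\hat f+\varepsilon_k\hat h)}\big(y_k-s(\nabla f(y_k)+\varepsilon_k\nabla h(y_k))\big).$$

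**Lemma 3.1.** *Algorithm 2 satisfies (11) and (12) with $\eta=2$, $t_k:=\frac{k+\gamma}{\alpha-1}$ and $z_k:=x_{k-1}+t_k(x_k-x_{k-1})$.*

*Proof.* Let $k\geq 2$ be so large that $t_k\ge1$ and $sL_k\le1$. Then (12) follows from

$$z_k-x_k=(t_k-1)(x_k-x_{k-1})=(1-1/t_k)(z_k-x_{k-1}).$$

The momentum coefficient equals $(t_k-1)/t_{k+1}$, so $y_k=x_k+(z_k-x_k)/t_{k+1}$. For $u:=x_k+(w-x_k)/t_{k+1}$ we therefore have

$$y_k-u=\frac{z_k-w}{t_{k+1}},\qquad x_{k+1}-u=\frac{z_{k+1}-w}{t_{k+1}}.$$

Lemma A.1 with $y=y_k$, multiplied by $t_{k+1}^2$, now gives

$$t_{k+1}^2\Psi_k(x_{k+1})+\frac{\|z_{k+1}-w\|^2}{2s}\le t_{k+1}^2\Psi_k(u)+\frac{\|z_k-w\|^2}{2s}.$$

By convexity, $t_{k+1}\Psi_k(u)\le(t_{k+1}-1)\Psi_k(x_k)+\Psi_k(w)$, and (11) follows. ∎

**Theorem 3.2.** *Let $(x_k)$ be generated by Algorithm 2, and let $\eta=2$. In each of the cases (a), (b), (c),*

$$F(x_k)-\min F=o(k^{-2})\qquad\text{and}\qquad|H(x_k)-\min\nolimits_CH|=o(k^{\delta-2}).$$

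*In cases (b) and (c), $(x_k)$ converges weakly to a solution of (1).*

*Proof.* By Lemmas 1.1 and 3.1, Lemma A.4 applies with $\lambda=\alpha-1>\eta$. ∎

## 4 Discussion

**Weakening the assumptions.** Assumptions 1–3 enter only through (6), and the restriction $\rho\le2$ is never used. Condition (6) can hold without the qualification condition. For example, on $\mathbb R$ let $F(x)=|x|$, and let $H(x)=-\sqrt x$ on $[0,1]$ and $H(x)=+\infty$ elsewhere. Then $S=\{0\}$ and $\partial H(0)=\emptyset$, so Assumption 3 fails. However, $m(\varepsilon)\le\varepsilon^2/4$, so (5) and convergence to the solution hold for $\eta/2<\delta\le\eta$.

**The role of $\alpha>3$.** The single-level energy dissipates with a margin $\lambda-\eta$, which equals $\alpha-3$ for Algorithm 2. By (10), changing the objective at each step uses up only $\kappa$ of this margin. We can make $\kappa$ arbitrarily small by increasing $r$, and (6) is unaffected by that choice.

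## Appendix A. Auxiliary results

The first three lemmas are classical. For the first one, see [4, 3].

**Lemma A.1.** *Let $\Psi=\Phi+\hat\Phi$, where $\Phi$ is convex with $L$-Lipschitz gradient and $\hat\Phi$ is proper, convex and lower semicontinuous. Let $s>0$, $y\in\mathcal H$ and $x^+=\operatorname{prox}_{s\hat\Phi}(y-s\nabla\Phi(y))$. Then, for all $u\in\mathcal H$,*

$$\Psi(x^+)+\frac{\|x^+-u\|^2}{2s}+(1-sL)\frac{\|x^+-y\|^2}{2s}\le\Psi(u)+\frac{\|y-u\|^2}{2s}.$$

*Proof.* The point $x^+$ minimizes the $\frac1s$-strongly convex function

$$Q(u):=\hat\Phi(u)+\Phi(y)+\langle\nabla\Phi(y),u-y\rangle+\tfrac1{2s}\|u-y\|^2,$$

so $Q(x^+)+\frac1{2s}\|x^+-u\|^2\le Q(u)$. Convexity of $\Phi$ gives $Q(u)\le\Psi(u)+\frac1{2s}\|u-y\|^2$. The descent lemma gives $Q(x^+)\ge\Psi(x^+)+\frac{1-sL}{2s}\|x^+-y\|^2$. ∎

**Lemma A.2.** *Let $a_k,b_k,e_k\ge0$ satisfy $a_{k+1}+b_k\le a_k+e_k$ for large $k$, with $\sum e_k<+\infty$. Then $(a_k)$ converges and $\sum b_k<+\infty$.*

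*Proof.* The nonnegative numbers $A_k:=a_k+\sum_{j\ge k}e_j$ satisfy $A_{k+1}+b_k\le A_k$. Hence they converge, and $\sum b_k<+\infty$ by telescoping. ∎

**Lemma A.3 (Opial [15]).** *Let $\emptyset\ne S\subseteq\mathcal H$. If $\|x_k-x^*\|$ converges for each $x^*\in S$, and $S$ contains all weak sequential cluster points of $(x_k)$, then $(x_k)$ converges weakly to a point of $S$.*

The last lemma is the convergence argument for both algorithms. Their iterates lie in $D$ for $k\ge2$, since they are proximal points.

**Lemma A.4.** *Let $\eta\in\{1,2\}$ and $t_k=(k+\gamma)/\lambda$ with $\gamma\geq 0$ and $\lambda>\eta$. Assume (6). Suppose that, for all large $k$, we have $x_k\in D$, (11) holds for all $w\in D$, and (12) holds. Then the rates (5) hold. If $\delta\le\eta$, then $(x_k)$ converges weakly to a point of $S$.*

*Proof.* Define $G_k$ by (7) with $\kappa:=(\lambda-\eta)/3$, and $q_k,E_k$ by (13). Throughout, $k$ is large; in particular $t_k>1$.

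*Dissipation.* We have

$$\Big(\frac{t_{k+1}}{t_k}\Big)^{\eta}\Big(1-\frac1{t_{k+1}}\Big)\Big(1+\frac\kappa k\Big)=1+\frac{\eta-\lambda+\kappa}{k}+\mathcal O(k^{-2})\le1-\frac\kappa k.$$

Together with (10), this gives

$$
t_{k+1}^{\eta-1}(t_{k+1}-1)\,G_k(x_k)\le\Big(1-\frac\kappa k\Big)q_k. \tag{14}
$$

Inserting (14) into (11), written for $G_k$, we obtain

$$
E_{k+1}(w)+\frac\kappa k\,q_k\le E_k(w)+t_{k+1}^{\eta-1}G_k(w)\qquad\text{for all }w\in D. \tag{15}
$$

*The choice $w=x^*\in S$.* Here $G_k(x^*)=m((r+1)\varepsilon_k)$, so the last term of (15) is summable by (6). By Lemma A.2,

$$
E_k(x^*)\ \text{converges}\qquad\text{and}\qquad\sum_k\frac{q_k}k<+\infty. \tag{16}
$$

*The choice $w=x_k$.* Put $W_k:=E_k(x_{k-1})$. By (12), $E_k(x_k)\le q_k+(1-1/t_k)(W_k-q_k)$. Hence (15) and (14) give

$$W_{k+1}+\frac{W_k}{t_k}\le W_k+\frac{q_k}{t_k}+\frac{q_k}{t_{k+1}-1}.$$

The last two terms are summable by (16). By Lemma A.2, $(W_k)$ converges and $\sum W_k/t_k<+\infty$. Since $\sum1/t_k=+\infty$, the limit is zero. Using (12) once more, we conclude that

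$$
q_k\to0\qquad\text{and}\qquad\|z_k-x_k\|\to0. \tag{17}
$$

*Conclusion.* By (9),

$$F(x_k)\le\frac{2q_k}{t_k^{\eta}}=o(k^{-\eta}),\qquad|H(x_k)|\le\frac{q_k}{t_k^\eta\varepsilon_{k-1}}=o(k^{\delta-\eta}),$$

which is (5). If $\delta\le\eta$, both residuals tend to zero. By weak lower semicontinuity of $F$ and $H$, every weak sequential cluster point of $(x_k)$ then lies in $S$. For each $x^*\in S$, (16) and (17) show that $\|z_k-x^*\|$ converges, and therefore so does $\|x_k-x^*\|$. Lemma A.3 completes the proof. ∎

## Appendix B. Continuous-time analysis

The same argument proves the continuous-time theorems of [5, Appendix B]. Nothing above depends on this appendix. Let $\hat f=\hat h=0$ and $\varepsilon(t)=ct^{-\delta}$ for $t\ge t_0>0$, and read Assumption 2 with an integral in place of the sum.

**Theorem B.1.** *Let $x$ solve (2), with $\eta=1$, or (3), with $\eta=2$ and $\alpha>3$. In each of the cases (a), (b), (c),*

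$$f(x(t))-\min f=o(t^{-\eta})\qquad\text{and}\qquad|h(x(t))-\min\nolimits_Ch|=o(t^{\delta-\eta}).$$

*In cases (b) and (c), $x(t)$ converges weakly to a solution of (1).*

*Proof.* Take $\lambda=2$ for (2) and $\lambda=\alpha-1$ for (3). With $\kappa$ and $r$ as before, set $G_t:=f+\varepsilon(t)h+m((r+1)\varepsilon(t))$. The function $m$ is finite and convex on $(0,+\infty)$, hence locally Lipschitz, and the derivatives below exist almost everywhere. The bounds (8) and (9) hold for $G_t$, and therefore

$$\partial_tG_t\le-\frac\delta t\varepsilon(t)h\le\frac\kappa tG_t.$$

Put $T:=t/\lambda$, $z:=x+(\eta-1)T\dot x$, $q:=T^\eta G_t(x)$ and $E(t,w):=q+\frac12\|z-w\|^2$. Both systems satisfy

$$\dot z=-T^{\eta-1}\nabla G_t(x),\qquad T\langle\nabla G_t(x),\dot x\rangle\le\langle\nabla G_t(x),z-x\rangle,\qquad T\langle z-x,\dot x\rangle=\|z-x\|^2.$$

The first two relations and convexity give

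$$\partial_tE(t,w)\le\frac{\eta+\kappa}{t}\,q+T^{\eta-1}\langle\nabla G_t(x),w-x\rangle\le-\frac{2\kappa}t\,q+T^{\eta-1}G_t(w).$$

For $w=x^*\in S$, the last term is integrable by the bounds on $m$ in the proof of Lemma 1.1. Thus $E(t,x^*)$ converges and $q/t$ is integrable.

For $W(t):=E(t,x(t))$, the third relation gives $\dot W\le(q-\|z-x\|^2)/T$, so $\dot W+W/T\le2q/T$. Hence $W$ converges and $W/t$ is integrable, which forces $W\to0$. These are the analogues of (16) and (17). The conclusion follows as in Lemma A.4, using Opial's lemma for trajectories. ∎
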